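# Condensation beyond the Initial Stage: Wide Two-layer Neural Networks Recruit Neurons One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide two-layer networks are described by a kernel in the linear regime and by a mean-field equation under critical scaling. In the condensed regime with smooth activations, Chen, Li, Luo, Zhou and Xu [1] described the initial stage of training. We identify the infinite-width limit of the later stages, on general data, when both layers are initialized below the scale $m^{-1/2}$.

The network first performs linear regression. It then rests for a time $(T_0+o(1))(m/(2\log m))^{(p-1)/2}$, where $p$ is the order of the first nonlinear term of the activation. This plateau is ended by exactly one neuron, which can be identified at initialization. Afterwards the network follows a random greedy process that does not depend on $m$, for as long as that process is nondegenerate. Neurons become nonlinear one at a time, at times governed by a Poisson process, while all others stay condensed on one line.

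As an application, for every $K$ we construct an open set of targets with $K$ neurons and a linear term that the infinitely wide network recovers from as many sample points as the target has parameters.

## 1 Introduction

The scale of initialization decides what kind of learner a wide neural network (NN) is. Large initialization gives kernel regression [6], and a critical scale gives a mean-field equation [7, 8]. Small initialization gives *condensation*: the neurons gather on a few orientations, and the wide NN acts like a narrow one [2, 3, 9]. Experiments show that the number of orientations grows step by step during training. This has been proposed as a reason why overparameterized NNs generalize [4].

For smooth activations, the theory of wide NNs stops before the first of these steps. Chen et al. [1] located the condensed regime and proved that the input weights initially align with one vector. Chen, Luo and Wang [5] showed that the loss then drops to a second plateau, which lasts much longer than $\log m$. During these stages the NN is still essentially linear in its input. It remained open how long the second plateau lasts, what ends it, and whether condensation survives once nonlinear features are learned. We answer these questions in three parts.

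Firstly, we determine the length of the second plateau, including the leading constant (Theorem 1). It is of order $\sqrt{m/\log m}$ for SiLU, GELU and softplus, on almost every sample. It is of order $m/\log m$ for tanh, under a sign condition. The plateau is ended by the single neuron whose initial alignment is the most extreme.

Secondly, we identify the limit of the subsequent trajectory (Theorem 2). The table summarizes it.

| Stage | Order of duration | Limiting predictor |
|---|---|---|
| Initial condensation and descent | $\log m$ | linear |
| Second plateau | $(m/\log m)^{(p-1)/2}$, deterministic | least squares |
| $j$-th recruitment | $1$ | linear term and $j$ neurons, moving |
| Plateau after it | $m^{(p-1)/2}(\log m)^{-(p+1)/2}$, random | linear term and $j$ neurons, at rest |

The limit is governed by extreme values of the initialization, and it remains random at infinite width. If it ends at a regular interpolant, the approximation holds up to $t=\infty$.

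Thirdly, we show that condensation can yield exact recovery from the smallest possible number of sample points, for targets of any width (Theorem 3).

Section 2 discusses related works and Section 3 fixes the setting. Section 4 states the results, Section 5 outlines the proofs, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related Works

Phase diagrams for two-layer NNs were obtained in [2] for ReLU and in [1] for smooth activations. The closest later work is [5]. It treats tanh-like activations with whitened inputs, and discusses the departure from the second plateau through experiments and heuristics.

Greedy learning from small initialization has mostly been studied at fixed width, as the scale tends to zero. Examples are matrix factorization [10], linear networks [11, 12], ReLU networks on orthogonal data [13, 14], and diagonal tensors [15]. Kunin et al. [16] proposed a general scheme in which dormant neurons maximize a utility and active neurons minimize the loss. They proved its agreement with gradient flow for diagonal linear networks. Kumar and Haupt [17] analyzed homogeneous networks near sparse saddles. Selection of neurons by their initial overlap with an orthogonal teacher appears in [18].

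We borrow from these works the alternation between dormant and active neurons, the homogeneous approximation near a saddle, and the notion of an escape orbit. The wide limit raises two further issues. The dormant neurons together have an output of order one, so they cannot be discarded. Also, the leading neurons are asymptotically tied, and it must be proved that they separate.

Zhang et al. [19, 20] proposed that an overparameterized NN can recover a target from as many samples as the target has parameters. Their guarantees are local, and they support recovery from random initialization by experiments. Theorem 3 gives examples in which such recovery provably occurs.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for Euclidean and operator norms, and $\hat v=v/|v|$. The data are described by a probability law of $(x,y)\in\mathbb R^d\times\mathbb R$, which may be empirical. Its expectation is $\mathbb E$, and its $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Positive constants $c,C$ do not depend on $m$, and $o(1)$ refers to $m\to\infty$ with the data fixed. Derivatives of norms are upper Dini derivatives.

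### 3.2 Problem Setup

A neuron is $q=(a,w)\in\mathbb R\times\mathbb R^d$, with output $\varphi_q(x)=a\sigma(w\cdot x)$. For $\theta=(q_k)_{k\le m}$, let
$$f_\theta=\sum_{k=1}^m\varphi_{q_k},\qquad r=y-f_\theta,\qquad R(\theta)=\tfrac12\|r\|^2 .$$
As in [1], we take independent $a_k(0)\sim\mathcal N(0,\nu^2)$ and $w_k(0)\sim\mathcal N(0,\varepsilon^2I_d)$, and run the gradient flow $\dot\theta=-\nabla R$. If $\sigma(s)=s+O(s^p)$, a small neuron obeys
$$\dot q_k=\nabla_q\langle r,\varphi_q\rangle\big|_{q=q_k}=A(\lambda)q_k+O(\|r\||q_k|^p),\qquad \lambda=\mathbb E[rx],\quad A(\lambda)=\begin{pmatrix}0&\lambda^\top\\ \lambda&0\end{pmatrix}.\tag{3.1}$$
We denote by $\Lambda(t,s)$ the fundamental matrix of $\dot q=A(\lambda(t))q$. It preserves $a^2-|w|^2$.

## 4 Main Results

### 4.1 Activation function and input

**Assumption 1.** The activation $\sigma$ is analytic with bounded derivative, and $\sigma(s)=s+c_ps^p+O(s^{p+1})$ with $p\ge2$ and $c_p\ne0$. Either $p$ is even or $\sigma$ is odd.

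Normalized SiLU, GELU and centered softplus have $p=2$, and tanh has $p=3$.

**Assumption 2.** The data law has compact support, $\Sigma=\mathbb E[xx^\top]$ is invertible, and $z=\mathbb E[yx]\ne0$.

We write $\beta=\Sigma^{-1}z$ for the least squares vector.

**Assumption 3.** We have $\nu=m^{-\gamma_1+o(1)}$ and $\varepsilon=m^{-\gamma_2+o(1)}$ with $\gamma_1,\gamma_2>1/2$.

In the coordinates $\gamma=\gamma_1+\gamma_2$ and $\gamma'=\gamma_1-\gamma_2$ of [1], this is the part $|\gamma'|<\gamma-1$ of the condensed regime. It contains the whole $w$-lag area.

### 4.2 The recruitment process

A *narrow network* with $j$ neurons is $X=(B,q_1,\dots,q_j)$ with $B\in\mathbb R^d\setminus\{0\}$. Set
$$f_X=B\cdot x+\sum_{i\le j}\varphi_{q_i},\qquad F_j(X)=\tfrac12\|y-f_X\|^2,\qquad b(B)=\big(|B|^{1/2},\,B/|B|^{1/2}\big).$$
The *narrow flow* is
$$\dot B=-M(B)\nabla_BF_j,\qquad \dot q_i=-\nabla_{q_i}F_j,\qquad M(B)=|B|(I+\hat B\hat B^\top).\tag{4.1}$$
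This is the gradient flow of $j$ ordinary neurons and one linear neuron $b=b(B)$. It exists for all forward time, and $b$ never vanishes because $\dot b=A(\lambda)b$.

**Definition 1.** A *rest point* is a local minimum $X$ of $F_j$ with positive definite Hessian. Its *potential* is the homogeneous polynomial
$$G_X(q)=c_p\,a\,\langle y-f_X,(w\cdot x)^p\rangle .$$
Let $\Phi^X_\tau$ be the flow of $v'=\nabla G_X(v)$, and let $T_X(v)\in(0,\infty]$ be its blow-up time. An *attracting direction* is a nondegenerate local maximum $u$ of $G_X$ on the unit sphere with $G_X(u)>0$. A vector $v$ *escapes along* $u$ if $T_X(v)<\infty$ and the direction of $\Phi^X_\tau(v)$ tends to $u$.

For each rest point $X$ and attracting direction $u$, there is a solution of (4.1) with one additional neuron $q$ that tends to $(X,0)$, with $\hat q\to u$, as $t\to-\infty$. It is unique up to a time shift (Lemma 5). We call it the *escape orbit* of $(X,u)$.

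The first rest point is $X_0=\beta$.

**Assumption 4.** If $\sigma$ is odd, put $\vartheta=1$. If $p$ is even, assume that $T_{X_0}(b(\beta))\neq T_{X_0}(-b(\beta))$, and let $\vartheta=\pm1$ be the sign giving the smaller time. In both cases, $b_0=\vartheta b(\beta)$ escapes along an attracting direction $u_1$.

We put $T_0=T_{X_0}(b_0)$.

**Proposition 1.** Consider samples $(x_i,y_i)_{i\le n}$ under Lebesgue measure.

1. If $p=2$ and $n>d$, Assumption 4 holds for almost every sample. With $Q=c_2\mathbb E[(y-\beta\cdot x)xx^\top]$,
$$T_0=\frac1{\sqrt{2|\beta|}}\min_\pm\int_0^\infty\big(1+|e^{\pm sQ}\hat\beta|^2\big)^{-1/2}ds.\tag{4.2}$$
2. If $\sigma$ is odd and $n\ge d+\binom{d+p-1}{p}$, it holds for almost every sample with $G_{X_0}(b(\beta))>0$.

Give each neuron the standard Gaussian *score*
$$g_k=\vartheta\,\frac{a_k(0)+w_k(0)\cdot\hat z}{\sqrt{\nu^2+\varepsilon^2}}.$$
If $\sigma$ is odd, replace $q_k$ by $-q_k$ whenever $g_k<0$, which is a symmetry of the flow. Then relabel the neurons so that $g_1>g_2>\cdots$.

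Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and put $D_k=\log(\Gamma_k/\Gamma_1)$.

**Definition 2 (Recruitment process).** Start from $X_0$, $u_1$ and $k_1=1$. The initial *queue* $(v_k)_{k\geq2}$ consists of the positive multiples of $u_1$ with
$$T_{X_0}(v_k)=(p-1)T_0D_k.\tag{4.3}$$
For $j=1,2,\dots$, proceed as follows.

1. Let $Y_j$ be the escape orbit of $(X_{j-1},u_j)$. Stop unless it converges to a rest point $X_j$.
2. Replace each $v_k$ by $\Lambda_jv_k$, where $\Lambda_j=\Lambda(+\infty,-\infty)$ is computed along $Y_j$.
3. Let $\tau_j=\inf_kT_{X_j}(v_k)$. Stop unless $\tau_j$ is finite and attained at exactly one index $k_{j+1}$, whose vector escapes along an attracting direction $u_{j+1}$.
4. Remove $k_{j+1}$ from the queue, and replace each remaining $v_k$ by $\Phi^{X_j}_{\tau_j}(v_k)$.

Let $J\in\{1,2,\dots,\infty\}$ be the number of orbits produced.

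The matrix $\Lambda_j$ exists because $\lambda$ is integrable along $Y_j$, by Lemma 5 and exponential convergence to $X_j$. At every step $v_k\to0$ as $k\to\infty$. The process does not depend on $m$, $\nu$ or $\varepsilon$.

### 4.3 Regime Characterization beyond the Initial Stage

**Theorem 1 (Second plateau).** Under Assumptions 1–4, fix a sufficiently small $\eta>0$. Let $t_{\rm esc}$ be the first time at which $R\le F_0(\beta)-\eta$. Then the following limits hold in probability.

1. $t_{\rm esc}\big/\big(m/(2\log m)\big)^{(p-1)/2}\to T_0$.
2. $f_{\theta(t)}\to\beta\cdot x$ locally uniformly in $x$, uniformly for $\log^2m\le t\le(1-\eta)t_{\rm esc}$.
3. $|q_1(t_{\rm esc})|$ tends to a positive constant, while $\sup_{t\le t_{\rm esc}}\max_{k\ge2}|q_k(t)|\to0$.

To compare $\theta$ with a narrow network $X=(B,\bar q_1,\dots,\bar q_j)$, call the neurons $k_1,\dots,k_j$ *active*. Let $\mathcal D$ be the set of the remaining, *dormant*, neurons. Define
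$$\operatorname{dist}(\theta,X)=\sum_{i\le j}|q_{k_i}-\bar q_i|+\Big|\sum_{k\in\mathcal D}q_kq_k^\top-b(B)b(B)^\top\Big|+\max_{k\in\mathcal D}|q_k| .$$
If this tends to zero, then $f_\theta\to f_X$ locally uniformly on all of $\mathbb R^d$. Moreover,
$$\sum_{\mathcal D}(w_k\cdot\hat B)^2\Big/\sum_{\mathcal D}|w_k|^2\to1,$$
so the dormant neurons are condensed in the sense of [1]. Finally, put
$$L=\sqrt{2\log m},\qquad \Theta=m^{(p-1)/2}L^{-(p+1)} .$$

**Theorem 2 (Infinite-width limit of the condensed regime).** Under Assumptions 1–4, the initializations for all $m$ can be coupled with $(\Gamma_k)$ so that the following holds almost surely. For every finite $K\le J$ there are times $t_1<\dots<t_K$ with these properties.

1. $t_1=(T_0+o(1))L^2\Theta$, and $t_{j+1}-t_j=(\tau_j+o(1))\Theta$ for $1\le j<K$.
2. Fix $H>0$. Divide $[\log^2m,\,t_K+H]$ into intervals $\mathcal I_1,\dots,\mathcal I_K$ at the midpoints $(t_j+t_{j+1})/2$. Then
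$$\max_{j\le K}\ \sup_{t\in\mathcal I_j}\ \operatorname{dist}\big(\theta(t),Y_j(t-t_j)\big)\to0 .$$
3. Suppose that the sample is finite and $Y_K$ converges to a *regular interpolant*. This means a narrow network with zero loss at which the differential of $X\mapsto f_X$ is onto $L^2$. Then part 2 holds with $H=\infty$. For large $m$, the parameter $\theta(t)$ converges to a global minimizer, and the loss eventually decays at an exponential rate independent of $m$.

**Remark 1.** The first two recruits, when they occur, are the two neurons with the largest scores. The time between them is asymptotically exponentially distributed, since $\tau_1$ is a constant multiple of $D_2$ and $\Gamma_1/\Gamma_2$ is uniform. So the loss curve has no deterministic limit on this time scale.

**Remark 2.** We always have $J\geq1$, and nothing is assumed about the long-time behavior of the last orbit in parts 1 and 2. We do not claim that the process reaches zero loss on every sample. It may stop because an orbit diverges or has a limit that is not a rest point, or because step 3 fails. The theorem does not describe training after such a stop.

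### 4.4 Recovery from the Minimal Number of Samples

The next result shows in particular that part 3 of Theorem 2 applies with any number of recruitments.

**Theorem 3.** Under Assumptions 1 and 3, let $d,K\ge1$ and $\delta\in(0,1)$. There are $n=d+K(d+1)$ inputs with positive weights, and a nonempty open set $\mathcal U$ of narrow networks with $K$ neurons, such that the following holds for each $X\in\mathcal U$.

Train on the labels $y_i=f_X(x_i)$. With probability at least $1-\delta$ in the coupling above, the flow converges to zero loss for all large $m$, exactly the neurons $1,\dots,K$ are recruited, and
$$\lim_{m\to\infty}\operatorname{dist}(\theta(\infty),X)=0 .$$
In particular, $f_{\theta(\infty)}\to f_X$ locally uniformly on $\mathbb R^d$.

The map $X\mapsto f_X$ is injective on $\mathcal U$, which has dimension $n$. By invariance of domain, no fixed set of fewer inputs can distinguish all these targets. The inputs, weights and targets are constructed in the proof, and the weights are far from equal.

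## 5 Technique Overview

### 5.1 The bulk

After a time of order $\log m$, every neuron is close to $g_km^{-1/2}b_0$. The dormant neurons then act together as one linear neuron. Their nonlinear output is bounded by $h=\sum_{\mathcal D}|q_k|^{p+1}$.

A direct Grönwall estimate is useless over polynomial times. We use instead the stability of the rest point, which bounds the *time integral* of the deviation of the residual by $\int h$. On the second plateau $h\approx m^{-(p-1)/2}$. The top neuron is $L$ times larger than a typical one, so it blows up after a time of order $(\sqrt m/L)^{p-1}$. Hence $\int h\approx L^{1-p}\to0$, and the bulk has not yet moved when the top neuron escapes.

### 5.2 The leading neurons

The relative gaps between the top scores are of order $L^{-2}$. This is no larger than the error above, so the neurons cannot be ranked by approximating each one separately.

However, they all feel the same residual. We take the remaining blow-up time as a coordinate and find a norm in which the homogeneous flow is nonexpanding (Lemma 4). The *differences* between blow-up times are then preserved up to a small relative error. They are of order $\Theta$, which is much longer than a recruitment takes.

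So when neuron 1 becomes large, its rivals have size of order $\varsigma=\Theta^{-1/(p-1)}\to0$. Divided by $\varsigma$, they converge to the queue (4.3). Later plateaus are analyzed on this same scale. Each recruitment is identified by compactness and the uniqueness of the escape orbit.

## 6 Conclusions

When both layers are small, the infinite-width limit of training is a greedy process on narrow networks, driven by the extremes of the initialization. Condensation persists through every nondegenerate stage, and each stage raises the effective width by exactly one.

Three questions remain open. One is the part $\gamma+\gamma'\le1$ of the condensed regime. Another is the continuation of the process after a divergent or degenerate orbit. The last is the behavior at moderate width, since our errors decay only logarithmically.

## References

[1] Z. Chen, Y. Li, T. Luo, Z. Zhou, Z.-Q. J. Xu. Phase diagram of initial condensation for two-layer neural networks. arXiv:2303.06561.

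[2] T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. JMLR, 2021.

[3] H. Zhou, Q. Zhou, T. Luo, Y. Zhang, Z.-Q. J. Xu. Towards understanding the condensation of neural networks at initial training. NeurIPS, 2022.

[4] Z.-Q. J. Xu, Y. Zhang, Z. Zhou. An overview of condensation phenomenon in deep learning. arXiv:2504.09484.

[5] Z.-A. Chen, T. Luo, G. Wang. On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages. arXiv:2410.20119.

[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[7] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[8] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

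[9] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[10] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[11] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[12] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[13] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.

[14] J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.

[15] D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.

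[16] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.

[17] A. Kumar, J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154.

[18] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[19] Y. Zhang, Z. Zhang, L. Zhang, Z. Bai, T. Luo, Z.-Q. J. Xu. Optimistic estimate uncovers the potential of nonlinear models. arXiv:2307.08921.

[20] Y. Zhang, L. Zhang, Z. Zhang, Z. Bai. Local linear recovery guarantee of deep neural networks at overparameterization. arXiv:2406.18035.

[21] M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

## A Estimates on the Initialization and the Linear Stage

Put $\kappa=\sqrt{m(\nu^2+\varepsilon^2)}$. Assumption 3 gives $m^{-C}\le\kappa\le m^{-c}$.

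**Lemma 1.** There is a coupling in which the following hold almost surely, the inequalities for all large $m$.

1. $\max_k|q_k(0)|\le C\kappa L/\sqrt m$ and $\sum_k|q_k(0)|^2\le C\kappa^2$.
2. $m^{-1}\sum_kg_k^2\to1$ and $m^{-1}\sum_k|g_k|^{p+1}\le C$.
3. $g_1/L\to1$, $\max_k|g_k|/L\to1$, and $\#\{k:g_k\ge\frac34g_1\}\le\sqrt m$.
4. $L(g_1-g_k)\to D_k$ for every $k$.

*Proof.* We use the classical limit theorem for Gaussian extremes [21]. For $m$ independent standard Gaussians, or their absolute values, arranged in decreasing order, there are constants $l_m\sim L$ such that $(L(g_k-l_m))_k$ converges to $(-\log\Gamma_k)_k$ in finite-dimensional distributions.

The remaining claims hold in probability, by the law of large numbers and Gaussian tail bounds. For the count, apply Markov's inequality with $\mathbb P(|\mathcal N(0,1)|>0.74L)\le2m^{-0.54}$. Apply Skorokhod's representation theorem to all these statistics jointly, and draw each initialization conditionally on its statistics. ∎

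In Appendices A and D we fix a sample point of this coupling, and constants may depend on it. Since we prove convergence to a specified limit, we may pass to subsequences freely. The loss decreases, so $\|r\|\le C$ and $|\dot q_k|\le C|q_k|$ at all times.

For a given dormant set, define
$$S=\sum_{\mathcal D}q_kq_k^\top,\qquad B=\sum_{\mathcal D}a_kw_k,\qquad \varrho=\max_{\mathcal D}|q_k|,\qquad h=\sum_{\mathcal D}|q_k|^{p+1}\le\varrho^{p-1}\operatorname{tr}S .$$
Let $X$ consist of $B$ and the active neurons, and put $M_S=\sum_{\mathcal D}(a_k^2I+w_kw_k^\top)$. While $\varrho\le1$ and $S,X$ are bounded, (3.1) gives
$$r=y-f_X+O(h),\quad \dot X=-\operatorname{diag}(M_S,I)\nabla F_j(X)+O(h),\quad \dot S=A(\lambda)S+SA(\lambda)+O(h).\tag{A.1}$$
Without the error terms, this is a closed system for $S$ and the active neurons. Its solutions with $S=b(B)b(B)^\top$ are those of the narrow flow.

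**Lemma 2.** There are times $s_0=O(\log m)$ and vectors $b^m\to b_0$ such that, uniformly in $k$,
$$q_k(s_0)=g_km^{-1/2}b^m+O(m^{-1/2-c}).\tag{A.2}$$
All neurons are uniformly $o(1)$ on $[0,s_0]$, and $\operatorname{dist}(\theta(s_0),X_0)\to0$.

*Proof.* Fix a small $\delta>0$ and define $\tilde t$ by $\kappa e^{|z|\tilde t}=\delta$. Suppose that $|q_k(t)|\le2e^{|z|t}|q_k(0)|$ for all $k$, up to some time in $[0,\tilde t]$. Then
$$|\lambda-z|\le C\sum_k|q_k|^2\le C\kappa^2e^{2|z|t},\qquad \int(|\lambda-z|+|q_k|)\,dt\le C\delta^2+o(1).$$
Since $\frac d{dt}|q_k|\le(|z|+|\lambda-z|+C|q_k|)|q_k|$, the supposed bound improves. So it holds on $[0,\tilde t]$, and there $|\Lambda(t,s)|\le2e^{|z|(t-s)}$.

The symmetric matrix $A(z)$ has the eigenvalue $|z|$ on $e_+=(1,\hat z)/\sqrt2$, and its other eigenvalues are nonpositive. Duhamel's formula gives
$$\Lambda(\tilde t,0)e_+=e^{|z|\tilde t}(e_++O(\delta^2)),\qquad |\Lambda(\tilde t,0)q|\le C|q|\ \text{ for }q\perp e_+,$$
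and $q_k(\tilde t)=\Lambda(\tilde t,0)q_k(0)+O(L^2/m)$. Now $e_+\cdot q_k(0)=\vartheta\kappa g_k/\sqrt{2m}$. Hence (A.2) holds at time $\tilde t$, with $b^m$ replaced by
$$\tilde b=\vartheta\kappa\Lambda(\tilde t,0)e_+/\sqrt2=\vartheta\delta(e_++O(\delta^2))/\sqrt2 .$$
This vector satisfies $a^2=|w|^2$, and we may assume that it converges.

On bounded intervals after $\tilde t$ we have $h\to0$. By (A.1), the dynamics converge there to the narrow flow with $j=0$, started at $B=\delta^2\hat z/4+O(\delta^4)$. At this point $F_0(B)<F_0(0)$. So the narrow flow stays in a compact set not containing $0$, and converges to $\beta$. Its linear neuron keeps the sign $\vartheta$ and converges to $b_0$.

Take $s_0=\tilde t+H_m$ and $b^m=\Lambda(s_0,\tilde t)\tilde b$, where $H_m\le\log\log m$ tends to infinity slowly enough. The error in (A.2) grows by at most the factor $e^{CH_m}=m^{o(1)}$. The last claim follows from (A.2) and Lemma 1. ∎

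## B The Homogeneous Flow

Fix a potential $G$ with attracting direction $u$, flow $\Phi$ and blow-up time $T$. The function $T$ is lower semicontinuous and positively homogeneous of degree $1-p$, and $T(v)\ge c|v|^{1-p}$. Write $\nabla_{\mathbb S}$ for the spherical gradient. We study the perturbed equation
$$\dot q=\nabla G(q)+\mathcal E(t,q).\tag{B.1}$$

**Lemma 3.** There is $\eta_0>0$ with the following property. Let $q$ solve (B.1) on $[s,t]$, with $|\mathcal E|\le\ell|q|$ and $|\hat q(s)-u|+\int_s^t\ell\le\eta_0$. Then
$$|\hat q(t)-u|\le|\hat q(s)-u|+\int_s^t\ell,\qquad \int_s^t|q|^p\le C|q(t)|,\qquad t-s\le C|q(s)|^{1-p}.$$

*Proof.* Near $u$ we have $\nabla_{\mathbb S}G(\hat q)\cdot(\hat q-u)\le0$. So $\frac d{dt}|\hat q-u|\le\ell$, which proves the first bound.

Euler's identity then gives $\frac d{dt}|q|\ge c|q|^p-\ell|q|$. The quantity $N=|q|\exp\int_s^\cdot\ell$ is comparable to $|q|$ and satisfies $\dot N\ge cN^p$. Integration gives the other two bounds. ∎

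The constants are uniform under small changes of $G$. Hence escape along an attracting direction is an open condition on $(v,G)$, and $T$ is continuous where it holds.

**Lemma 4 (Comparison of two neurons).** On a narrow cone $\mathcal C$ around $u$ there are smooth coordinates $\zeta=(T,Z)$, homogeneous of degree $1-p$, with the following property.

Let $q,q^*$ solve (B.1) and stay in $\mathcal C$ on $[s,t]$. Suppose that $\mathcal E(\cdot,0)=0$, and that $|D_q\mathcal E|\le\ell$ on the ball of radius $2\max(|q|,|q^*|)$. Put $\Delta=\max(|\Delta T|,|\Delta Z|)$, where $\Delta T$ and $\Delta Z$ are the differences of their coordinates. Then
$$|\Delta T(t)-\Delta T(s)|\le\big(e^{C\int_s^t\ell}-1\big)\Delta(s).$$

*Proof.* Let $\omega_s$ be the spherical gradient ascent of $G$ started at $\hat q$. In polar coordinates,
$$T(q)=|q|^{1-p}\int_0^\infty\exp\Big(-(p^2-1)\int_0^sG(\omega_{s'})\,ds'\Big)ds .$$
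Near the hyperbolic sink $u$, we have $G\geq c$, and the derivatives of $\omega_s$ with respect to $\hat q$ are bounded in $s$. So $T$ is smooth there.

Put $\pi(q)=q/(q\cdot u)-u\in u^\perp$ and $Z=T\pi$. Let $\mathcal C=\{q\cdot u>0,\ |\pi|<\eta_1\}$ with $\eta_1$ small. Its image $\{|Z|<\eta_1T\}$ is convex. By homogeneity, the unperturbed flow reads
$$\dot T=-1,\qquad \dot Z=U(Z/T),$$
where $DU(0)=-I+T(u)\nabla^2_{\mathbb S}G(u)$ is negative definite.

Integrate along the segment joining the two points in these coordinates. The difference of their $Z$-velocities is an average of $T^{-1}DU(\pi)(\Delta Z-\pi\Delta T)$. For small $\eta_1$, its inner product with $\Delta Z$ is nonpositive whenever $|\Delta Z|\ge|\Delta T|$. So the unperturbed flow does not increase $\Delta$.

In these coordinates the perturbation is $D\zeta\,\mathcal E$. Its derivative is $(D^2\zeta\,\mathcal E+D\zeta\,D\mathcal E)(D\zeta)^{-1}$, which is $O(\ell)$ along the segment by homogeneity. Thus $\dot\Delta\le C\ell\Delta$ and $|\frac d{dt}\Delta T|\le C\ell\Delta$. Integrating proves the lemma. ∎

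**Proof of Proposition 1.** Write $G_{X_0}=aP(w)$. The flow conserves $pa^2-|w|^2$, which equals $(p-1)|\beta|$ at $\pm b(\beta)$. So $a$ keeps its sign, and $w$ follows the gradient ascent of $\pm P$ up to a time change.

Suppose that $w$ blows up along a nondegenerate positive local maximum $e$ of $\pm P$ on the sphere. Then $q$ escapes along $(\pm1,\sqrt p\,e)/\sqrt{p+1}$. This direction is attracting, as one sees by writing $G=\cos\alpha\,\sin^p\alpha\,P(\hat w)$ on the unit sphere.

For fixed inputs spanning $\mathbb R^d$, the vector $\beta$ and the least squares residual $r_0$ are independent linear coordinates of the labels. The form $P$ depends only on $r_0$.

(1) Here $P(w)=w^\top Qw$, and $Q$ is a rational function of the sample. Take as inputs the standard basis and one small vector $x$ with distinct nonzero entries. Give them the residuals $x^1,\dots,x^d,-1$, and give any further inputs residual zero. Then $Q$ is proportional to $\operatorname{diag}(x)-xx^\top$, which is nonzero and has simple spectrum. Hence $Q$ has these properties for almost every sample.

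Fix such a $Q$. Almost every $\beta$ has nonzero components in its eigenbasis. With $ds=2|a|\,dt$, the solution from $\pm b(\beta)$ is
$$w=e^{\pm sQ}w(0),\qquad a^2=\tfrac12|\beta|\big(1+|e^{\pm sQ}\hat\beta|^2\big).$$
This gives the two times $T_\pm$ whose minimum is (4.2). The time $T_\pm$ is finite exactly when $\pm Q$ has a positive eigenvalue, and then $w$ blows up along a top eigenvector of $\pm Q$.

If $Q$ is semidefinite, exactly one time is finite. Otherwise both are analytic in $\beta$ on each open orthant of the eigenbasis. As $\beta$ approaches a top eigenvector of $Q$, the time $T_+$ stays bounded, while $T_-\to\infty$ by Fatou's lemma. So $T_+\ne T_-$ almost everywhere.

(2) For almost all inputs, the monomials of degrees $1$ and $p$ are linearly independent on the sample. So $r_0\mapsto P$ is onto the forms of degree $p$. By Sard's theorem, $P$ is a Morse function on the sphere for almost every $r_0$. By the stable manifold theorem, the spherical ascent from almost every $\hat\beta$ then converges to a nondegenerate local maximum.

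If $P(\beta)>0$, then $P(\hat w)\ge P(\hat\beta)$ along the flow, so $\frac d{dt}|w|\ge c|w|^p$ and $w$ blows up. In the time of the spherical ascent, $\log|w|$ grows at a bounded rate. So $\hat w$ traverses its entire forward orbit and tends to that maximum. ∎

## C Escape Orbits

**Lemma 5.** Let $X_*$ be a rest point with attracting direction $u$. The escape orbit exists and is unique up to a time shift. While the new neuron is small, $\int_{-\infty}^t|\lambda|\le C|q(t)|^2$. The orbit depends continuously, on compact time intervals, on the labels and weights of a finite sample, and $C$ is locally uniform.

*Proof.* Put $\xi=(B+aw,q_1,\dots,q_j)-X_*$ and $\rho=|q|$. As in (A.1), the narrow flow reads
$$\dot\xi=\Xi(\xi,q)=-\mathcal M(\xi,q)\nabla F_j(X_*+\xi)+O(\rho^{p+1}),\qquad \dot q=\nabla G(q)+O(|\xi|\rho+\rho^{p+1}).$$
Here $\mathcal M$ is smooth and positive definite, and the remainders are smooth functions vanishing to the indicated orders. Measure $\xi$ in the norm given by $\nabla^2F_j(X_*)$. Then $\partial_\xi\Xi$ is strictly dissipative near the origin, and
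$$\tfrac d{dt}|\xi|\le-c|\xi|+C\rho^{p+1},\qquad \tfrac d{dt}|\hat q-u|\le-c\rho^{p-1}|\hat q-u|+C(|\xi|+\rho^p).\tag{C.1}$$

*Existence.* Choose $C_1$ large, then $C_2$ large, then $\delta_0$ small. Consider the region
$$|\xi|\le C_1\rho^{p+1},\qquad|\hat q-u|\le C_2\rho,\qquad 0<\rho\le\delta_0 .$$
In it $\dot\rho\asymp\rho^p$. By (C.1), a solution can leave only through $\rho=\delta_0$. Start solutions at $(0,\rho_0u)$, shift time so that they leave at $t=0$, and let $\rho_0\to0$. A subsequence converges to an escape orbit. Since $|\lambda|\le C\rho^{p+1}$ in the region, the integral bound follows.

*Uniqueness.* On any escape orbit, $\dot\rho/\rho\to0$ as $t\to-\infty$. Integrating the first inequality of (C.1) from $-\infty$ gives $|\xi|\le C_1\rho^{p+1}$ at early times. Then $\dot\rho\asymp\rho^p$, and the second inequality gives $|\hat q-u|\le C_2\rho$. So the orbit starts in the region, and $\rho$ can be used as the time variable.

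Write $\dot\rho=\rho^p\mathcal K$. In the region, $\mathcal K=(p+1)G(\hat q)+O(\rho)$, and
$$\frac{d\xi}{d\rho}=\frac{\Xi}{\rho^p\mathcal K},\qquad \frac{d\hat q}{d\rho}=\frac1\rho\Big(\frac{\nabla_{\mathbb S}G(\hat q)}{(p+1)G(\hat q)}+V\Big).$$
The terms satisfy
$$|\Xi|+|\partial_{\hat q}\Xi|\le C\rho^{p+1},\quad|\partial_{\hat q}\mathcal K|\le C,\quad|\partial_{\hat q}V|\le C\rho,\quad|\partial_\xi\mathcal K|+|\partial_\xi V|\le C\rho^{1-p}.$$
For two escape orbits and small $\rho$, it follows that
$$\tfrac d{d\rho}|\Delta\xi|\le\rho^{-p}\big(-c|\Delta\xi|+C\rho^{p+1}|\Delta\hat q|\big),\qquad \tfrac d{d\rho}|\Delta\hat q|\le\rho^{-1}\big(-c|\Delta\hat q|+C\rho^{1-p}|\Delta\xi|\big).$$
Both differences tend to zero with $\rho$. Put $\Omega(\rho)=\sup_{(0,\rho]}|\Delta\hat q|$. The first inequality gives $|\Delta\xi|\le C\rho^{p+1}\Omega$. The second then gives $\Omega\le C\rho^2\Omega$. So the orbits coincide for small $\rho$, and hence everywhere.

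*Continuity.* The points $X_*$ and $u$ vary continuously with the data, and the constants above are locally uniform. Any limit of perturbed escape orbits is therefore an escape orbit. Uniqueness gives continuity. ∎

## D Plateaus and Recruitments

We say that the flow *arrives at $X_j$* at times $s_j$ if $\operatorname{dist}(\theta(s_j),X_j)\to0$ and the following holds. For $j=0$ we require (A.2). For $j\ge1$ we require
$$\sup_{k\in\mathcal D}|q_k(s_j)/\varsigma-v_k|\to0,\qquad \varsigma=\Theta^{-1/(p-1)},$$
where $(v_k)$ is the queue after step 2 of Definition 2.

Assume that the flow arrives at $X_j$, and that $j<J$. Let $(v_k^{\rm out})$ be the queue after step 4, or the queue (4.3) if $j=0$. Let $G,\Phi,T$ refer to $X_j$, let $B_j$ be its linear part, and put
$$r_j=y-f_{X_j},\qquad \ell=\|r-r_j\|+\varrho^p,\qquad I(t)=\operatorname{dist}(\theta(s_j),X_j)+\int_{s_j}^t(h+\varrho^p).$$

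### D.1 Stability of the residual

**Lemma 6.** While $\varrho\le1$ and $I$ is below a small constant,
$$|X-X_j|+|S-b(B_j)b(B_j)^\top|+\int_{s_j}^t(\ell+|\lambda|)\le CI(t).$$
All dormant neurons solve one equation (B.1), with $\mathcal E(t,0)=0$ and $|D_q\mathcal E(t,q)|\le C(\|r-r_j\|+|q|^p)$ for bounded $q$.

*Proof.* Work while $X$ and $S$ are in small fixed neighborhoods of their rest values. There $M_S\succeq cI$. The quantity $V=\sqrt{F_j(X)-F_j(X_j)}$ is comparable to both $|X-X_j|$ and $|\nabla F_j(X)|$. By (A.1), $\dot V\le-cV+Ch$. Hence $V+\int V\le CI$.

Next, $\|r-r_j\|\le C(V+h)$. Also $|\lambda|\le C\|r-r_j\|$, because $\mathbb E[r_jx]=0$. Finally, $|\dot S|\le C(|\lambda|+h)$. These bounds prove the inequality, and show that the neighborhoods are not left while $I$ is small.

For the last claim, take $\mathcal E=\nabla_q\langle r-r_j,\varphi_q\rangle+\nabla_q(\langle r_j,\varphi_q\rangle-G(q))$. The function $\langle r_j,\varphi_q\rangle-G(q)$ vanishes to order $p+2$. ∎

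### D.2 The end of a plateau

Call $k_{j+1}$ the *winner*. Let $t(\delta)$ be the first time after $s_j$ at which $\varrho=\delta$.

**Proposition 2.** For all small $\delta$ and large $m$, the following hold, with $C$ independent of $\delta$.

1. The time $t(\delta)$ is finite, and the winner has norm $\delta$ at that time. Until then the other dormant neurons are $O(\varsigma)$. Moreover, $I(t(\delta))\le C\delta+o(1)$.
2. The duration $t(\delta)-s_j$ equals $(T_0+o(1))L^2\Theta$ if $j=0$, and $(\tau_j+o(1))\Theta$ if $j\ge1$.
3. For fixed $H$, the winner's direction is within $C\delta+o(1)$ of $u_{j+1}$ on $[t(\delta)-H,t(\delta)]$. For small $\delta'>\delta$, we have $t(\delta')-t(\delta)\le C\delta^{1-p}$.
4. With the supremum over the other dormant neurons,
$$\lim_{\delta\to0}\limsup_{m\to\infty}\sup_k|q_k(t(\delta))/\varsigma-v_k^{\rm out}|=0 .$$

*Proof.* If $j=0$, put $\mu=g_1/\sqrt m$, $\tau_*=T_0$ and $v_*=b_0$. If $j\ge1$, put $\mu=\varsigma$, $\tau_*=\tau_j$ and $v_*=v_{k_{j+1}}$. We use the rescaled neurons $q_k/\mu$ and the slow time $\tau=\mu^{p-1}(t-s_j)$. Note that $\mu^{1-p}\sim L^2\Theta$ when $j=0$.

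We first check that
$$\mu^{1-p}h(s_j)\to0.\tag{D.1}$$
For $j=0$, the left side is $O(L^{1-p})$ by (A.2) and Lemma 1. For $j\ge1$ and fixed $N$, it is at most $CN\varsigma^2+C\sup_{k>N}|v_k|^{p-1}+o(1)$, since $\operatorname{tr}S\le C$. Let $N\to\infty$.

*(i) Neurons that stay away from blow-up.* Let $\mathcal V$ be a compact set on which $T>\bar\tau$. Consider neurons whose rescaled positions at $s_j$ are within $o(1)$ of $\mathcal V$. Apply Grönwall's inequality in slow time, using Lemma 6. While $\tau\le\bar\tau$ and $I$ is small enough,
$$q_k(t)/\mu=\Phi_\tau(q_k(s_j)/\mu)+O(I(t)),\qquad|q_k(t)|\le C|q_k(s_j)|.\tag{D.2}$$
By (D.1), these neurons contribute at most $C\mu^{1-p}h(s_j)+C\mu=o(1)$ to $I$.

If $\bar\tau<\tau_*$, this applies to all dormant neurons. Indeed, for $j\ge1$ take the queue together with $0$ as $\mathcal V$. For $j=0$ take the segment $[-b_0,b_0]$. A continuity argument now gives
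$$I\to0\quad\text{and}\quad\varrho=O(\mu)\qquad\text{up to every slow time }\bar\tau<\tau_*.\tag{D.3}$$

*(ii) Leaders and followers.* Fix $\tau^\flat<\tau_*$ such that the direction of $\Phi_{\tau^\flat}(v_*)$ is well inside the neighborhoods of Lemmas 3 and 4.

If $j\ge1$, the winner is the only *leader*. If $j=0$, put $\chi_k=1-g_k/g_1$, and call $k$ a leader when $\chi_k\le\eta$. Here $\eta\le1/4$ is so small that all leaders are well inside these neighborhoods at slow time $\tau^\flat$.

The other dormant neurons are *followers*. For some $\eta'>0$, step (i) applies to them with $\bar\tau=\tau_*+\eta'$. For $j\ge1$, this holds because the minimizer in step 3 is unique and $v_k\to0$. For $j=0$, it follows from homogeneity and Assumption 4, recalling that all scores are positive when $\sigma$ is odd.

Choose a small constant $\eta''$, and then $\delta$ much smaller. Let $t^\sharp$ be the first time at which
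$$\varrho=\delta,\qquad\text{or}\qquad I=\eta'',\qquad\text{or}\qquad\tau=\tau_*+\eta'.$$
By (D.3), $t^\sharp$ comes after any fixed slow time below $\tau_*$. By Lemmas 3 and 6, the leaders stay in the neighborhoods from slow time $\tau^\flat$ until $t^\sharp$.

*(iii) Separation of the leaders when $j=0$.* Let $\Psi_m$ be the rescaled flow map of (B.1) from slow time $0$ to $\tau^\flat$. By (D.3), Lemma 6 and the variational equation, $\Psi_m\to\Phi_{\tau^\flat}$ in $C^1$ near $b_0$.

The leaders start at $(1-\chi_k)b^m+O(m^{-c})$. By Lemma 1, $L^2\chi_k\to D_k$ for each $k$. So the error $O(m^{-c})$ is $o(\chi_k)$ uniformly in $k\ge2$. Also $T\circ\Phi_{\tau^\flat}=T-\tau^\flat$. Hence at slow time $\tau^\flat$, uniformly over the leaders $k\geq2$,
$$T(q_k)-T(q_1)=(1+o(1))\,\mu^{1-p}T_0\big((1-\chi_k)^{1-p}-1\big),\qquad|Z(q_k)-Z(q_1)|\le C\mu^{1-p}\chi_k .$$
Lemma 4 now gives, up to time $t^\sharp$,
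$$T(q_k)-T(q_1)=\big(1+O(I)+o(1)\big)\,L^2\Theta\,T_0\big((1-\chi_k)^{1-p}-1\big).\tag{D.4}$$
In the cone, $T(q)\asymp|q|^{1-p}$. Since $T(q_1)>0$ and $\eta''$ is small,
$$|q_k|\le C(L^2\chi_k)^{-1/(p-1)}\varsigma\le C\varsigma .\tag{D.5}$$
There are at most $\sqrt m$ leaders. Those other than the winner therefore contribute at most
$$C\mu^{1-p}(\sqrt m\,\varsigma^{p+1}+\varsigma^p)=m^{-1/2+o(1)}$$
to $I$.

*(iv) The winner.* By Lemma 3, the winner contributes at most $C\delta$ to $I$ after slow time $\tau^\flat$. So $I(t^\sharp)\le C\delta+o(1)<\eta''$.

Apply Lemma 3 from a slow time $\bar\tau\in(\tau^\flat,\tau_*)$. The slow time remaining until $t^\sharp$ is at most $C|\Phi_{\bar\tau}(v_*)|^{1-p}+o(1)$. During it, the distance from the winner's direction to $u_{j+1}$ is at most
$$\big|\widehat{\Phi_{\bar\tau}(v_*)}-u_{j+1}\big|+C\delta+o(1).$$
Letting $\bar\tau\uparrow\tau_*$ shows that the slow time of $t^\sharp$ tends to $\tau_*$. Hence $t^\sharp=t(\delta)$. This proves parts 1 and 2 and the first claim of part 3. The second claim of part 3 is Lemma 3 applied from $t(\delta)$.

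*(v) The queue.* For $j\ge1$, part 4 follows from (D.2).

Let $j=0$ and fix $k\ge2$. Since $\chi_k\to0$, the direction bound of step (iv) also holds for $q_k$. At time $t(\delta)$ we have $T(q_1)=O(\delta^{1-p})=o(\Theta)$. So (D.4) gives
$$T(q_k/\varsigma)=T(q_k)/\Theta=(1+O(\delta)+o(1))(p-1)T_0D_k ,$$
in agreement with (4.3). By (D.5), the leaders with $k>N$ satisfy $|q_k|/\varsigma\le CD_N^{-1/(p-1)}$ for large $m$. The followers are $O(\mu)=o(\varsigma)$. Since $D_N\to\infty$, the convergence is uniform in $k$. ∎

### D.3 Proof of Theorems 1 and 2

We argue by induction on $j$. Lemma 2 gives arrival at $X_0$. Assume arrival at $X_j$ with $j<K$. Fix a small $\delta_*$, depending only on $X_j$ and the sample point, and put $t_{j+1}=t(\delta_*)$. From now on, count the winner as active.

*Identification of the orbit.* On bounded windows around $t_{j+1}$, the remaining dormant neurons are $O(\varsigma)$, so $h\to0$. Shift time by $t_{j+1}$. By (A.1) and Lemma 6, a subsequence of $S$ and the active neurons converges locally uniformly on $(-\infty,0]$ to a solution of the closed system.

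Apply Proposition 2 with $\delta<\delta_*$. For $t\le-C\delta^{1-p}$, the limit is within $C\delta$ of $(X_j,0)$, and its matrix $S$ is within $C\delta$ of $b(B_j)b(B_j)^\top$. The direction of its new neuron is within $C\delta$ of $u_{j+1}$. Also $\int_{-\infty}^t|\lambda|\le C\delta$.

It follows that $S(t)=b(t)b(t)^\top$ with $b(t)=\Lambda(t,-\infty)b(B_j)$. So the limit solves the narrow flow and is an escape orbit. By Lemma 5 it is $Y_{j+1}$, with time origin where the new neuron first has norm $\delta_*$. Continuous dependence extends the convergence to all bounded windows. Any other time origin only changes $t_{j+1}$ by a constant.

*Arrival at the next rest point.* On a bounded window, (3.1) gives $q_k(t)=\Lambda(t,t(\delta))q_k(t(\delta))+O(\varsigma^2)$ for dormant $k$. Use part 4 of Proposition 2 and let $\delta\to0$. This yields
$$\sup_{k\in\mathcal D}\big|q_k(t_{j+1}+t)/\varsigma-\Lambda(t,-\infty)v_k^{\rm out}\big|\to0,$$
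where $\Lambda$ is now computed along $Y_{j+1}$.

If $Y_{j+1}$ converges to a narrow network $X_{j+1}$, take $s_{j+1}=t_{j+1}+H_m$, where $H_m\le\log m$ tends to infinity slowly enough. The approximation is then uniform up to $s_{j+1}$, and $\operatorname{dist}(\theta(s_{j+1}),X_{j+1})\to0$. If $X_{j+1}$ is a rest point, the flow arrives there. This closes the induction.

*Parts 1 and 2.* Part 1 follows from part 2 of Proposition 2. On $[s_j,t(\delta)]$, Lemma 6 and Proposition 2 give $\operatorname{dist}(\theta(t),X_j)\le C\delta+o(1)$. The same bound holds for $(X_j,0)$ when the winner is counted as active. These intervals and the windows above cover the required range of times. Letting $\delta\to0$ proves part 2.

*Part 3.* Let $X_K$ be the regular interpolant. By (3.1),
$$|\nabla R|^2\ge\sum_{i\le K}|\nabla_q\langle r,\varphi_{q_{k_i}}\rangle|^2+\tfrac12\lambda^\top M_S\lambda-C\varrho^{2p-2}\operatorname{tr}S\,\|r\|^2 .$$
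By surjectivity, the right side is at least $cR$ when $\operatorname{dist}(\theta,X_K)$ is small.

On bounded sets, $\operatorname{dist}$ is Lipschitz in the Euclidean norm of $\theta$, uniformly in $m$. So $|\nabla R|^2\ge cR$ on a ball of fixed radius around $\theta(s_K)$. In this ball the loss decays exponentially, and the length of the path is at most $C\sqrt{R(\theta(s_K))}=o(1)$. Hence the path never leaves the ball, and it converges. This proves Theorem 2.

Theorem 1 is the case $K=1$. Indeed, $F_1$ decreases strictly along $Y_1$ from the value $F_0(\beta)$. Its neuron is nonzero whenever $F_1<F_0(\beta)$, because $\beta$ is the best linear fit. ∎

## E Proof of Theorem 3

Weights need not sum to one in this section, since normalizing them only rescales time. Fix a unit vector $e$, and put
$$G_\infty(q)=a(w\cdot e)^p,\qquad u_\infty=(1,\sqrt p\,e)/\sqrt{p+1}.$$
The direction $u_\infty$ is attracting for $G_\infty$.

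Call a weighted sample *$(K,\eta)$-good* if it has rest points $X_0=\beta,X_1,\dots,X_K$ such that $|\beta-e|<\eta$ and, for $1\le j\le K$:

- a positive multiple of $G_{X_{j-1}}$ has coefficients within $\eta$ of those of $G_\infty$;
- the escape orbit $Y_j$ of $X_{j-1}$, along its unique attracting direction near $u_\infty$, converges to $X_j$;
- $\int|\lambda|\,dt<\eta$ along $Y_j$.

Goodness persists under small changes of labels and weights, including the addition of points with small weight. This follows from Lemma 5, the implicit function theorem, and locally uniform exponential convergence to rest points.

**Proposition 3.** For every $K\ge0$ and small $\eta>0$, there is a $(K,\eta)$-good sample of $n_K=d+K(d+1)$ points with $F_K(X_K)=0$.

*Proof.* For $K=0$, take a basis of $\mathbb R^d$ with labels $e\cdot x$. Suppose that the claim holds for $K$. Let $\mathcal T_X$ be the span of the partial derivatives of $f_X$ with respect to $X$. Since $X_K$ is a rest point with zero loss, evaluation at the $n_K$ inputs is bijective on $\mathcal T_{X_K}$. Let $(\psi_i)$ be the associated Lagrange basis. These functions grow at most linearly, because $\sigma'$ is bounded.

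*(i) One new point.* Add the input $x'=\mu e$, with $\mu$ large. Give it the label $f_{X_K}(x')$ and a weight small enough to preserve goodness. For $X$ near $X_K$, the space $\mathcal T_X$ is now a hyperplane of $L^2$ containing the linear functions. Let $N_X$ be its unit normal. Up to a nonzero factor,
$$\langle N_{X_K},f\rangle=f(x')-\sum_i\psi_i(x')f(x_i).$$
For $f=(w\cdot x)^p$, the right side is $\mu^p(w\cdot e)^p+O(\mu)$, uniformly for $|w|\le1$. So we can choose the sign of $N_X$ such that a positive multiple of
$$\widetilde G_X(q)=c_pa\langle N_X,(w\cdot x)^p\rangle$$
is within $\eta$ of $G_\infty$ for all $X$ near $X_K$.

Now change the new label by a small amount $\iota$ of the appropriate sign. The rest point moves by $O(|\iota|)$, and its residual becomes a positive multiple of $N_X$, of norm $O(|\iota|)$. Its potential is then a positive multiple of $\widetilde G_X$. Below, constants do not depend on $\iota$.

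*(ii) The new orbit interpolates.* Let $(X(t),q(t))$ be the escape orbit. Put $\rho=|q|$, and write $r=\alpha N_X+r_\parallel$ with $r_\parallel\in\mathcal T_X$. We have $\|r\|\le C|\iota|$ and $\dot r=-(\mathcal K_X+\mathcal K_q)r$. Here $\mathcal K_X$ is positive definite on $\mathcal T_X$ and annihilates $N_X$, and $\mathcal K_q=D\varphi_qD\varphi_q^*$. Moreover,
$$D\varphi_q^*N_X=\nabla\widetilde G_X(q)+O(\rho^{p+1}),\qquad\|D\varphi_q\|\le C\rho,\qquad|\dot X|+\|\dot N_X\|\le C\|r_\parallel\| .$$
While $X$ is near $X_K$ and $\rho$ is small, projecting the equation for $r$ gives
$$\tfrac d{dt}\|r_\parallel\|\le-c\|r_\parallel\|+C|\alpha|\rho^{p+1},\qquad\dot\alpha=-\alpha|D\varphi_q^*N_X|^2+O(\rho^{p+1}\|r_\parallel\|+\|r_\parallel\|^2).$$
Integrating the first inequality from $-\infty$ shows that $\|r_\parallel\|\le C_1\alpha\rho^{p+1}$ at early times, for a large constant $C_1$.

As long as this bound holds, $\dot q=\alpha(\nabla\widetilde G_X(q)+O(\rho^{p+1}))$. This field points into a fixed small spherical cap around $u_\infty$, so $\hat q$ stays in the cap. Consequently,
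$$\dot\rho\asymp\alpha\rho^p,\qquad-\dot\alpha\asymp\alpha\rho^{2p}.$$
The logarithmic derivative of $\alpha\rho^{p+1}$ is thus at least $-C\rho^{2p}$, and the bound on $r_\parallel$ persists.

From $d\alpha/d\rho\le-c\rho^p$ we obtain $\rho^{p+1}\le C|\iota|$. Also $\int(|\dot X|+|\lambda|)\le C\int\|r_\parallel\|\le C\rho^2$. For small $\iota$, the orbit therefore stays in the region considered, and $\int|\lambda|<\eta/2$.

Since $\rho$ increases, $\alpha$ decays exponentially. The orbit converges to a zero-loss point $X_{K+1}=(X,q)$. The differential of the output is onto there, because $D\varphi_q^*N_X\ne0$.

*(iii) Independence of the derivatives.* Put $\tilde\sigma(s)=\sigma(s)-s$. Modulo linear functions, the derivatives with respect to the new neuron span the same space as
$$\tilde\sigma'(w\cdot x)x^l\quad(l\le d),\qquad(w\cdot x)\tilde\sigma'(w\cdot x)-p\,\tilde\sigma(w\cdot x).$$
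Let $p'>p$ be the order of the next nonzero Taylor coefficient of $\sigma$. It exists because $\sigma'$ is bounded.

Let $\iota\to0$ along a sequence on which $\hat w\to\bar e$. After normalization, these functions converge locally uniformly to $(\bar e\cdot x)^{p-1}x^l$ and $(\bar e\cdot x)^{p'}$. No nontrivial combination of these polynomials grows at most linearly. So they are independent modulo $\mathcal T_{X_K}$.

Hence we can fix a small $\iota$ for which the $n_{K+1}$ partial derivatives at $X_{K+1}$ are linearly independent on $\mathbb R^d$. Evaluation at the present $n_K+1$ inputs is onto, with a kernel of dimension $d$. Choose $d$ further inputs that make it bijective.

*(iv) The last $d$ points.* Give these inputs the labels $f_{X_{K+1}}$ and a small weight $\varpi$. Then $X_{K+1}$ is a rest point, and the first $K$ orbits persist. By Lemma 5, for any $\iota'>0$ the last orbit passes within $\iota'$ of $X_{K+1}$ when $\varpi$ is small enough.

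Let $r^{\rm old}$ be the residual on the first $n_K+1$ inputs. Near $X_{K+1}$, bijectivity gives the following bounds, with constants independent of $\varpi$:
$$\tfrac d{dt}\|r^{\rm old}\|\le-c\|r^{\rm old}\|+C\varpi,\qquad|\dot Y_{K+1}|\le C(\|r^{\rm old}\|+\varpi),\qquad|\nabla F_{K+1}|^2\ge c\varpi F_{K+1}.$$
During a further time $\varpi^{-1/2}$, the orbit travels at most $C(\iota'+\sqrt\varpi)$. At the end of that time $\|r^{\rm old}\|\le C\varpi$, and so $F_{K+1}\le C\varpi(\iota'+\sqrt\varpi)^2$.

By the third bound, the remaining length is at most $C\sqrt{F_{K+1}/\varpi}\le C(\iota'+\sqrt\varpi)$. The orbit thus converges to the locally unique zero-loss point $X_{K+1}$. Since $\dot B=M(B)\lambda$, this last portion adds at most $C(\iota'+\sqrt\varpi)$ to $\int|\lambda|$. For small $\iota'$ and $\varpi$, the new sample is $(K+1,\eta)$-good. ∎

**Proof of Theorem 3.** Consider first the ideal process in which $\beta=e$, every potential is $G_\infty$, and every $\Lambda_j$ is the identity. The vector $b(e)$ escapes along $u_\infty$. For even $p$, the vector $-b(e)$ does not blow up. The queue stays on the ray of $u_\infty$, with strictly decreasing norms. So $k_j=j$ and $u_j=u_\infty$ at every step.

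Multiplying a potential by a positive constant changes neither the winners nor the queues. Now fix $(\Gamma_k)$. Blow-up times are lower semicontinuous, and they are continuous at vectors that escape along attracting directions. Since $v_k\to0$, each of the first $K$ selections in the ideal process is stable under small perturbations. The queue updates are continuous in the supremum norm.

Hence there is $\eta(\Gamma)>0$ with the following property. Every $(K,\eta)$-good sample with $\eta<\eta(\Gamma)$ satisfies Assumption 4, and its recruitment process follows $Y_1,\dots,Y_K$ with $k_j=j$. Choose $\eta$ so that this holds with probability at least $1-\delta$, and take the sample of Proposition 3.

For $X$ in a small neighborhood $\mathcal U$ of $X_K$, the labels $f_X(x_i)$ still give a good sample. Its last rest point is $X$, which is a regular interpolant. Part 3 of Theorem 2 completes the proof. ∎
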